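# Products and compositions of neural network integral representations with the ReLU activation function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which smooth nonlinearities turn infinitely wide shallow ReLU networks into networks of the same kind. The target functions vanish at infinity in $\mathbb R^d$, and the outer weights lie in $L_p$ of the sphere. For $1<p<\infty$, a smooth function preserves this class exactly when its Taylor series at the origin has no term of even degree at most $d(1-1/p)$. For $p=1$ and $d\ge2$, only linear functions do. In particular, for $d\ge2$ the class is an algebra exactly when $1<p<d/(d-2)$. The proof rests on an explicit formula for the powers of a network.

## 1 Introduction

This paper asks what happens to a shallow network when a further layer is attached to it. We want to know when the result still has a shallow integral representation, and how to compute that representation.

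Petrosyan, Dereventsov and Webster (2019) studied representations that hold on all of $\mathbb R^d$ and have a Lebesgue integrable weight on the sphere. In one dimension they described these representations through a space $\mathcal W(\mathbb R)$. It consists of the functions $g$ such that $g$ and $xg'$ vanish at infinity and $\int|g''|\sqrt{1+x^2}\,\mathrm dx<\infty$, where we take $g'$ to be locally absolutely continuous. By the chain rule, $\mathcal W(\mathbb R)$ is an algebra and is preserved by every smooth $\varphi$ with $\varphi(0)=0$.

We find out exactly what remains of this property in several variables. The answer depends on the integrability of the weight and on the parity of the nonlinearity.

### 1.1 Motivation

An integral representation is linear in its weight, but networks are routinely combined in nonlinear ways:

- gates and cutoff functions multiply one network by another;
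- an output layer applies an activation to several networks; and
- a preprocessing step changes the input variables.

The weight is recovered from the target by Radon inversion, which is nonlocal. It is therefore unclear what these operations do to the weight.

### 1.2 Integral representations with $L_p$ weights

Let $\sigma(z)=\max\{z,0\}$, and let $\nu$ be Lebesgue measure on $\mathbb S^d\subset\mathbb R^d\times\mathbb R$, normalized to have mass one. A weight $c\in L_1(\mathbb S^d,\nu)$ defines the network

$$
\mathcal Nc(x)=\int_{\mathbb S^d}c(a,b)\,\sigma(a\cdot x+b)\,\mathrm d\nu(a,b),\qquad x\in\mathbb R^d. \tag{$\star$}
$$

Throughout, $1\le p<\infty$. Let $\mathcal W_p=\mathcal W_p(\mathbb R^d)$ be the space of functions that vanish at infinity and equal $\mathcal Nc$ for some $c\in L_p(\mathbb S^d,\nu)$. Its norm is the least possible value of $\|c\|_p$. The univariate characterization of Petrosyan et al. (2019) gives $\mathcal W_1(\mathbb R)=\mathcal W(\mathbb R)$.

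We say that $\varphi:\mathbb R^n\to\mathbb R$ *operates on* $\mathcal W_p$ if $\varphi(f_1,\dots,f_n)\in\mathcal W_p$ for all real $f_1,\dots,f_n\in\mathcal W_p$.

### 1.3 Related work

Representations by finite measures were characterized by Savarese et al. (2019) and Ongie et al. (2019). E and Wojtowytsch (2020, 2022) studied the resulting Barron space through the kinks of its elements. For $d\ge2$ they showed that it is not closed under products, that membership in it need not be local, and that only affine diffeomorphisms preserve it. Our argument for $p=1$ transfers their kind of obstruction to $\mathcal W_1$, whose elements have no kinks.

The smaller spectral Barron spaces are algebras, a fact used in regularity theory (Chen et al., 2023). For the Fourier algebra, the questions we ask were answered by Beurling and Helson (1953) and Helson et al. (1959).

Square integrable weights give, on regular bounded domains, the Sobolev space $H^{(d+3)/2}$; see Bach (2017) and Liu et al. (2025). Closure under smooth functions is classical in that case. For other exponents, Li et al. (2026) prove approximation rates, and He and Tian (2026) obtain sharp Sobolev inclusions for Radon-domain $L_p$ spaces. However, lying between two different Sobolev spaces does not make a space an algebra. We know of no earlier product theorem for $p\ne2$ and $d\ge2$, even on bounded domains, and of no earlier statement of the parity condition below.

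Three classical ideas enter our proofs. The formula for powers is a continuous form of the telescoping argument of Meyer (1981). We estimate it by the method of rotations of Calderón and Zygmund (1956). The interpolation in Lemma 10 follows the treatment of rough kernels by Duoandikoetxea and Rubio de Francia (1986).

### 1.4 Our approach

We first replace the weight on the sphere by a compactly supported function on $\mathbb R^{d+1}$. In these terms, raising a network to a power amounts to iterating one singular integral operator. This lets us solve the following problems:

(a) compute a representation of $f^k$ from a representation of $f$;

(b) find all smooth functions that operate on $\mathcal W_p$;

(c) for $p\ne1,2$, find all smooth changes of variables that preserve $\mathcal W_p$.

## 2 Main results

We first fix notation. Let $p'$ be the conjugate exponent, and put

$$
\delta=d/p'=d(1-1/p),\qquad \langle x\rangle=\sqrt{1+|x|^2}.
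$$

We write points of $\mathbb R^{d+1}$ as $\theta=(a,t)$, and $B_R$ is the closed ball of radius $R$ about the origin of $\mathbb R^{d+1}$. We use the measure $\mathrm d\theta=\mathrm da\,\mathrm dt$, where $\mathrm da$ is scaled so that the unit ball of $\mathbb R^d$ has measure one. The Fourier transform is

$$
\widehat\Phi(\xi)=\int\Phi(\theta)e^{-i\theta\cdot\xi}\,\mathrm d\theta,\qquad \xi=(\zeta,\eta)\in\mathbb R^d\times\mathbb R.
$$

The norm of a Fourier multiplier $m$ on $L_q(\mathbb R^{d+1})$ is $\|m\|_{M_q}$. The Hilbert transform $\mathcal H$ acts in the variable $t$ and has symbol $-i\operatorname{sgn}\eta$.

A *profile* is a compactly supported, possibly complex, function $\Phi\in L_p(\mathbb R^{d+1})$ with $\partial_t^2\Phi\in L_p$. We use the representative that is continuous in $t$, and set

$$
\mathcal P\Phi(x)=\int_{\mathbb R^d}\Phi(a,a\cdot x)\,\mathrm da.
$$

**Theorem 1.** *Let $1<p<\infty$. A function $f$ belongs to $\mathcal W_p$ if and only if $f=\mathcal P\Phi$ for some profile $\Phi$. For real $f$, one can take $\Phi$ real and supported in $B_1$, with*

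$$
\|\partial_t^2\Phi\|_p\le C^{1+\delta}\delta^{-1}\|f\|_{\mathcal W_p}. \tag{1}
$$

*For such a profile, let $T$ be the Fourier multiplier with symbol*

$$
m(\xi)=\frac{\eta}{2\pi}\int_{-1}^1\widehat\Phi(\lambda\xi)\,\mathrm d\lambda. \tag{2}
$$

*Then*

$$
\|m\|_{M_q}\le Cqq'\,\|\partial_t\Phi\|_1,\qquad 1<q<\infty. \tag{3}
$$

*For each integer $k\ge1$, the function $T^{k-1}\Phi$ is a profile supported in $B_k$, and*

$$
f^k=\begin{cases}
k\,\mathcal P[T^{k-1}\Phi]&\text{if $k$ is odd},\\[2pt]
k\,\mathcal P[i\mathcal H\,T^{k-1}\Phi]&\text{if $k$ is even}.
\end{cases} \tag{4}
$$

*The constants $C$ are absolute.*

In the inversion formula of Petrosyan et al. (2019), a Hilbert transform appears when the dimension is even. In (4) it appears when the power is even. It destroys compact support, and the size of the resulting tail leads to our main result.

**Theorem 2.** *Let $\varphi\in C^\infty(\mathbb R^n)$.*

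1. *If $1<p<\infty$ and $d\ge1$, then $\varphi$ operates on $\mathcal W_p(\mathbb R^d)$ if and only if*
$$
\partial^\gamma\varphi(0)=0\quad\text{whenever $|\gamma|$ is even and }|\gamma|\le d(1-1/p). \tag{5}
$$
2. *If $p=1$ and $d\ge2$, then $\varphi$ operates on $\mathcal W_p(\mathbb R^d)$ if and only if it is linear.*

Odd activations such as $\tanh$, $\arctan$ and $\sin$ therefore operate for every $1<p<\infty$. Any number of bias-free $\tanh$ layers, placed on top of networks from $\mathcal W_p$, produces a single shallow network with an $L_p$ weight. GELU and SiLU have a nonzero quadratic term, so for $d\ge2$ they operate only when $0<\delta<2$.

### 2.1 Products

For products we can also control the dependence on the dimension. We read $d/(d-2)$ as $\infty$ when $d=2$.

**Theorem 3.** *Let $d\ge2$. The space $\mathcal W_p(\mathbb R^d)$ is closed under multiplication if and only if $1<p<d/(d-2)$. In this range,*

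$$
\|fg\|_{\mathcal W_p}\le\frac{C(pp')^2}{\delta^2(2-\delta)}\,\|f\|_{\mathcal W_p}\|g\|_{\mathcal W_p}
$$

*with an absolute constant $C$. Products of three elements of $\mathcal W_p$ belong to $\mathcal W_p$ for every $1<p<\infty$.*

At $p=d/(d-1)$ the constant is $O(d^2)$. The norms increase with $p$, so in particular

$$
\|fg\|_{\mathcal W_1}\le Cd^2\,\|f\|_{\mathcal W_2}\|g\|_{\mathcal W_2}.
$$

The upper threshold is detected by $f(x)=\langle x\rangle^{-1}$. This function lies in every $\mathcal W_p$, but its square does not when $p\ge d/(d-2)$.

### 2.2 Bounded domains and changes of variables

The parity condition comes entirely from infinity. For a compact set $\Omega\subset\mathbb R^d$, let $\mathcal F_p(\Omega)$ consist of the restrictions to $\Omega$ of all networks $\mathcal Nc$ with $c\in L_p$. No decay is assumed.

**Theorem 4.** *Let $1<p<\infty$. Every $\varphi\in C^\infty(\mathbb R^n)$ operates on $\mathcal F_p(\Omega)$, which is therefore an algebra. Moreover, a function on $\Omega$ that agrees near each point with an element of $\mathcal F_p(\Omega)$ belongs to $\mathcal F_p(\Omega)$.*

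Sobolev spaces of high order have the same properties, and they are also invariant under smooth changes of variables. Here the analogy ends.

**Theorem 5.** *Let $d\ge2$, $1<p<\infty$ and $p\ne2$. Let $\Theta$ be a $C^\infty$ diffeomorphism of $\mathbb R^d$. If $f\circ\Theta\in\mathcal W_p$ for every compactly supported $f\in\mathcal W_p$, then $\Theta$ is affine. Conversely, invertible affine maps preserve $\mathcal W_p$.*

**Remark 6.** The exponent $p=2$ must be excluded from Theorem 5, because the compactly supported elements of $\mathcal W_2$ are those of $H^{(d+3)/2}$.

## 3 Conclusion

We have classified the smooth output layers that preserve the representation $(\star)$ with an $L_p$ weight, for all $d\ge2$ and $1\le p<\infty$. The nonlinear calculus of $\mathcal W(\mathbb R)$ disappears for $L_1$ weights in several variables. It returns in full for $1<p<d/(d-2)$, and beyond that range one even power is lost each time $d(1-1/p)$ reaches an even integer.

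We have not treated $p=\infty$ or determined the least smoothness that $\varphi$ must have. We also do not know whether the factor $d^2$ in the product estimate can be reduced.

## Appendix A. Proof of Theorem 1

In this appendix $C$ denotes absolute constants. Linear statements extend to complex functions by taking real and imaginary parts. The standard theorems of Fourier analysis that we use by name can be found in Grafakos (2014).

Let $\mathrm d\alpha$ be the uniform probability measure on $\mathbb S^{d-1}$. Let $\kappa$ be the area of $\mathbb S^d$ divided by the volume of the unit ball of $\mathbb R^d$. Each hemisphere projects onto that ball, so $\kappa\ge2$. Also, $B_1$ has $\mathrm d\theta$-measure $\kappa/(d+1)\le2$.

Integration in $t$ shows that a profile supported in $B_1$ satisfies

$$
\|\Phi\|_p+\|\partial_t\Phi\|_p+\|\partial_t\Phi\|_1\le C\|\partial_t^2\Phi\|_p. \tag{6}
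$$

In the coordinates $(a,b)=(\alpha,-s)/\langle s\rangle$ we have $\mathrm d\nu=(d/\kappa)\langle s\rangle^{-d-1}\,\mathrm ds\,\mathrm d\alpha$. To a weight $c$ we associate

$$
h(\alpha,s)=(d/\kappa)\,\langle s\rangle^{-d-2}\,c\big((\alpha,-s)/\langle s\rangle\big).
$$

Then

$$
\mathcal Nc(x)=\iint h(\alpha,s)\,\sigma(\alpha\cdot x-s)\,\mathrm ds\,\mathrm d\alpha,
\qquad
\|\langle s\rangle^{2+\delta-1/p}h\|_p=(d/\kappa)^{1/p'}\|c\|_p. \tag{7}
$$

In particular, $\|\langle s\rangle h\|_1=\|c\|_1$.

We use two classical injectivity facts, valid on every sphere. An even integrable function $u$ is determined by the integrals $\int u(\alpha)|\alpha\cdot\omega|\,\mathrm d\alpha$. An odd one is determined by the integrals $\int u(\alpha)\operatorname{sgn}(\alpha\cdot\omega)\,\mathrm d\alpha$. Both hold because the relevant Funk–Hecke multipliers are nonzero (Groemer, 1996, Section 3.4), and both are trivial on $\mathbb S^0$.

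**Lemma 7.** *Let $1\le p<\infty$. Each $f\in\mathcal W_p$ has exactly one even weight $c$, and $\|f\|_\infty\le\|c\|_p=\|f\|_{\mathcal W_p}$. The space $\mathcal W_p$ is complete.*

*Let $h$ correspond to this weight, and put $g(\alpha,z)=\int h(\alpha,s)\sigma(z-s)\,\mathrm ds$. Then $f(x)=\int g(\alpha,\alpha\cdot x)\,\mathrm d\alpha$. If $p>1$, then also*

$$
\|\langle s\rangle^{j+\delta-1/p}\,\partial_s^jg(\alpha,s)\|_p
\le C^{1+\delta}\delta^{-1}d^{1/p'}\|f\|_{\mathcal W_p},\qquad j=0,1,2. \tag{8}
$$

*Proof.* Take any weight of $f$. Since $2\sigma(z)=|z|+z$, its odd part contributes an affine function $\ell\cdot x+\ell_0$. Let $h$ correspond to its even part, and put $h_j(\alpha)=\int s^jh(\alpha,s)\,\mathrm ds$. Then $h_0$ is even and $h_1$ is odd.

For a unit vector $\omega$, dominated convergence gives, as $r\to\infty$,

$$
f(r\omega)=r\Big[\ell\cdot\omega+\tfrac12\int h_0\,|\alpha\cdot\omega|\,\mathrm d\alpha\Big]
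+\Big[\ell_0-\tfrac12\int h_1\operatorname{sgn}(\alpha\cdot\omega)\,\mathrm d\alpha\Big]+o(1).
$$

Both brackets must vanish. Separating their even and odd parts in $\omega$ and using injectivity, we obtain $\ell=0$, $\ell_0=0$ and $h_0=h_1=0$.

Thus the even part of any weight of $f$ is again a weight of $f$. It is unique by homogeneity and injectivity on $\mathbb S^d$. Taking the even part does not increase the $L_p$ norm, so this weight has the least norm.

Since $h_0=h_1=0$, we also have $g(\alpha,z)=\int h(\alpha,s)\sigma(s-z)\,\mathrm ds$. Use this formula for $z\ge0$ and the original one for $z\le0$. For almost every $\alpha$ it follows that $|g|\le\int|sh|\,\mathrm ds$, and that $g$ and $\partial_zg$ vanish at $\pm\infty$. Hence $\|f\|_\infty\le\|c\|_1\le\|c\|_p$. A Cauchy sequence in $\mathcal W_p$ therefore converges uniformly while its even weights converge in $L_p$, which proves completeness.

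Finally, for $\beta>0$, Hardy's inequality on $(0,\infty)$ reads

$$
\Big\|(1+s)^{\beta-1/p}\int_s^\infty u\Big\|_p\le\beta^{-1}\big\|(1+s)^{\beta+1-1/p}u\big\|_p.
$$

Apply it on both half-lines, first with $\beta=1+\delta$ and then with $\beta=\delta$. Since $\partial_s^2g=h$, estimate (8) follows from (7). ∎

**Lemma 8.** *Let $1\le p<\infty$. If $\Phi$ is a profile supported in $B_R$, then $\mathcal P\Phi\in\mathcal W_p$ and*

$$
\|\mathcal P\Phi\|_{\mathcal W_p}\le2R^{2+\delta-1/p}\|\partial_t^2\Phi\|_p.
$$

*Proof.* We have $\Phi(a,z)=\int\partial_t^2\Phi(a,t)\,\sigma(z-t)\,\mathrm dt$. Polar coordinates give $\mathcal P\Phi=\mathcal Nc$ with

$$
c(a,b)=\kappa\int_0^R(\partial_t^2\Phi)(ra,-rb)\,r^{d+1}\,\mathrm dr.
$$

The measure $\kappa r^d\,\mathrm dr$ on $[0,R]$ has mass at most $2R^{d+1}$. Hölder's inequality therefore gives $\|c\|_p\le R(2R^{d+1})^{1/p'}\|\partial_t^2\Phi\|_p$, which implies the stated bound.

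Moreover, $|\mathcal P\Phi(x)|$ is at most the integral of the integrable function $\sup_t|\Phi(a,t)|$ over $\{|a|\le R,\ |a\cdot x|\le R\}$. The measure of this set tends to zero as $|x|\to\infty$, so $\mathcal P\Phi$ vanishes at infinity. ∎

We turn to the theorem.

**Existence of a profile.** Lemma 8 gives one implication. For the other, take $g$ from Lemma 7. Fix $\chi\in C_c^\infty((1/2,1))$ with $\int\chi(r)\,\mathrm dr/r=1$, and set

$$
\Phi(r\alpha,t)=d^{-1}r^{-d}\,\chi\big(\sqrt{r^2+t^2}\big)\,g(\alpha,t/r).
$$

This function is supported in $B_1$. Since $\mathrm da=d\,r^{d-1}\,\mathrm dr\,\mathrm d\alpha$,

$$
\mathcal P\Phi(x)=\iint\chi\big(r\langle\alpha\cdot x\rangle\big)\,g(\alpha,\alpha\cdot x)\,\frac{\mathrm dr}{r}\,\mathrm d\alpha=f(x).
$$

Put $t=rs$, so that $\mathrm d\theta=d\,r^{d+1}\,(\mathrm dr/r)\,\mathrm ds\,\mathrm d\alpha$. On the support of $\Phi$ we have

$$
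\langle s\rangle\le r^{-1}\le2\langle s\rangle,\qquad
|\partial_t^2\Phi|\le Cd^{-1}\sum_{j=0}^2r^{-d-j}|\partial_s^jg(\alpha,s)|.
$$

Consequently,

$$
\|\partial_t^2\Phi\|_p\le C^{1+\delta}d^{-1/p'}\sum_{j=0}^2\|\langle s\rangle^{j+\delta-1/p}\partial_s^jg\|_p,
$$

and (1) follows from (8).

**Boundedness of $T$.** Let $\operatorname{Si}(y)=\int_0^y u^{-1}\sin u\,\mathrm du$. Performing the $\lambda$ integral in (2) and integrating by parts in $t$, we find

$$
m(\xi)=\frac\eta\pi\int\Phi(\theta)\frac{\sin(\theta\cdot\xi)}{\theta\cdot\xi}\,\mathrm d\theta
=-\frac1\pi\int\partial_t\Phi(\theta)\operatorname{Si}(\theta\cdot\xi)\,\mathrm d\theta. \tag{9}
$$

In particular, $m$ is real and odd. For fixed $\theta$, the function $\operatorname{Si}(\theta\cdot\xi)$ is the symbol of

$$
U\mapsto\frac i2\,\mathrm{p.v.}\!\int_{-1}^1U(\cdot-\lambda\theta)\,\frac{\mathrm d\lambda}\lambda.
$$

This is a truncated Hilbert transform on each line parallel to $\theta$. By the theorem of M. Riesz, its norm on $L_q$ is at most $Cqq'$. Minkowski's inequality now gives (3). This argument applies to every profile, whatever its support.

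**Supports and moments.** By (2), $TU=-i\partial_t(K*U)$, where

$$
K=\frac1{2\pi}\int_{-1}^1|\lambda|^{-d-1}\Phi(\cdot/\lambda)\,\mathrm d\lambda
$$

is integrable and supported in $B_1$. The operator $T$ is bounded on $L_p$ and commutes with $\partial_t$. Hence $T^{k-1}\Phi$ is a profile supported in $B_k$. It is the $(k-1)$-st derivative in $t$ of a compactly supported function, so

$$
\int t^j\,T^{k-1}\Phi(a,t)\,\mathrm dt=0\qquad\text{for }0\le j\le k-2\text{ and almost every }a. \tag{10}
$$

**The formula for powers.** Put $S=i\mathcal H$. Its symbol is $\operatorname{sgn}\eta$, and $S^2=I$.

For a profile $V$, the Fourier transform of $V(a,\cdot)$ is bounded by $\langle\eta\rangle^{-2}$ times an integrable function of $a$. Fourier inversion in $t$ and Fubini's theorem give

$$
\mathcal P[S^jV](x)=\frac1{2\pi}\int_{\mathbb R}(\operatorname{sgn}\eta)^j\,\widehat V(-\eta x,\eta)\,\mathrm d\eta.
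$$

Fix $x$, and for $r\ge0$ put

$$
F(r)=\frac1{2\pi}\int_{-r}^r\widehat\Phi(-\eta x,\eta)\,\mathrm d\eta.
$$

Then $F(0)=0$ and $F(\infty)=f(x)$. By (2), $m(-\eta x,\eta)=\operatorname{sgn}(\eta)F(|\eta|)$. Therefore

$$
k\,\mathcal P[S^{k-1}T^{k-1}\Phi](x)
=\frac k{2\pi}\int_{\mathbb R}F(|\eta|)^{k-1}\,\widehat\Phi(-\eta x,\eta)\,\mathrm d\eta
=\int_0^\infty kF^{k-1}F'\,\mathrm dr=f(x)^k.
$$

This is (4). ∎

## Appendix B. Proof of Theorem 2

We need two lemmas, both for $1<p<\infty$. The first controls the tail created by the Hilbert transform.

**Lemma 9.** *Let $k\ge2$ be an integer with $k>\delta$. Let $V$ be a profile supported in $B_R$, where $R\ge1$. Suppose that $\int t^jV(a,t)\,\mathrm dt=0$ for $0\le j\le k-2$ and almost every $a$. Then $\mathcal P[\mathcal HV]\in\mathcal W_p$, and*

$$
\|\mathcal P[\mathcal HV]\|_{\mathcal W_p}\le C_k\Big(pp'+\frac1{k-\delta}\Big)R^{2+\delta}\|\partial_t^2V\|_p,
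$$

*where $C_k$ depends only on $k$.*

*Proof.* Replacing $V$ by $R^dV(R\,\cdot)$ leaves $\mathcal P[\mathcal HV]$ unchanged and multiplies $\|\partial_t^2V\|_p$ by $R^{2+\delta-1/p}$. So we may assume that $R=1$ and $\|\partial_t^2V\|_p=1$.

Take a smooth partition of unity $1=\sum_{l\ge0}\chi_l(t)$. We require that $\chi_0$ is supported in $|t|\le4$, that $\chi_l$ is supported in $2^l\le|t|\le2^{l+2}$ for $l\ge1$, and that $|\chi_l^{(j)}|\le C2^{-lj}$ for $j\le2$. By (6) and the theorem of M. Riesz,

$$
\|\partial_t^2(\chi_0\mathcal HV)\|_p\le Cpp'.
$$

For $|t|\ge2$, the moment conditions give

$$
\mathcal HV(a,t)=\frac1\pi\int_{-1}^1\frac{u^{k-1}V(a,u)}{t^{k-1}(t-u)}\,\mathrm du.
$$

Thus $|\partial_t^j\mathcal HV(a,t)|\le C_k|t|^{-k-j}\|V(a,\cdot)\|_p$ for $j\le2$, and

$$
\|\partial_t^2(\chi_l\mathcal HV)\|_p\le C_k2^{l(1/p-k-2)},\qquad l\ge1.
$$

The profile $\chi_l\mathcal HV$ is supported in $B_{2^{l+3}}$. By Lemma 8, the norm of $\mathcal P[\chi_l\mathcal HV]$ in $\mathcal W_p$ is at most $C_kpp'$ for $l=0$, and at most $C_k2^{l(\delta-k)}$ for $l\ge1$.

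The sum over $l$ therefore converges in $\mathcal W_p$, with the stated bound. At each $x$ it has finitely many nonzero terms and equals $\mathcal P[\mathcal HV](x)$. ∎

In the rest of this appendix, constants may depend on $d$ and $p$.

**Lemma 10.** *Let $\Phi$ and $m$ be as in Theorem 1, and put $A=1+\|\partial_t^2\Phi\|_p$. Then $\|e^{im}\|_{M_p}\le CA^{J}$ for some $J=J(d,p)$.*

*Proof.* Let $\rho$ be a smooth probability density supported in $B_1$. For $0<\varepsilon\le1$, let $\Phi_\varepsilon$ be the convolution of $\Phi$ with $\varepsilon^{-d-1}\rho(\cdot/\varepsilon)$, and let $m_\varepsilon$ be its symbol (2). By (9),

$$
m_\varepsilon(\xi)-m(\xi)=\frac1\pi\iint\rho(y)\,\partial_t\Phi(\theta)\big[\operatorname{Si}(\theta\cdot\xi)-\operatorname{Si}((\theta+\varepsilon y)\cdot\xi)\big]\,\mathrm d\theta\,\mathrm dy.
$$

If $|\theta\cdot\xi|\ge2\sqrt\varepsilon\,|\xi|$, the bracket has modulus at most $\sqrt\varepsilon$, because $|\operatorname{Si}'(u)|\le1/|u|$. The remaining points of $B_1$ form a set of measure at most $C\sqrt\varepsilon$, and $\operatorname{Si}$ is bounded. Hölder's inequality and (6) give

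$$
\|m-m_\varepsilon\|_{M_2}=\|m-m_\varepsilon\|_\infty\le CA\varepsilon^{1/(2p')}.
$$

By (3), we also have $\|m-m_\varepsilon\|_{M_q}\le C_qA$ for every $1<q<\infty$. The Riesz–Thorin theorem then provides $\tau=\tau(p)>0$ with

$$
\|m-m_\varepsilon\|_{M_p}\le CA\varepsilon^\tau.
$$

Choose $\varepsilon=A^{-1/\tau}$. Since $M_p$ is a Banach algebra, $\|e^{i(m-m_\varepsilon)}\|_{M_p}\le C$.

It remains to estimate $e^{im_\varepsilon}$. All derivatives of $\widehat\Phi$ are bounded by $\|\Phi\|_1\le CA$, and $\widehat\rho$ is a Schwartz function. Hence

$$
|\partial^\gamma\widehat{\Phi_\varepsilon}(\xi)|\le C_\gamma A(1+\varepsilon|\xi|)^{-|\gamma|-2},
\qquad
\Big|\partial^\gamma_\xi\int_{-1}^1\widehat{\Phi_\varepsilon}(\lambda\xi)\,\mathrm d\lambda\Big|\le C_\gamma A(\varepsilon|\xi|)^{-|\gamma|-1}.
$$

It follows that $|\partial^\gamma m_\varepsilon|\le C_\gamma A\varepsilon^{-|\gamma|-1}|\xi|^{-|\gamma|}$. As $m_\varepsilon$ is real, the chain rule gives

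$$
|\partial^\gamma e^{im_\varepsilon}|\le C_\gamma(A\varepsilon^{-2})^{|\gamma|}|\xi|^{-|\gamma|}.
$$

Mikhlin's multiplier theorem yields $\|e^{im_\varepsilon}\|_{M_p}\le C(A\varepsilon^{-2})^{d+1}$, which is a constant times a fixed power of $A$. ∎

**Sufficiency in part 1.** Call an integer $j\ge1$ *admissible* if it is odd or greater than $\delta$. Let $k$ be the least even integer greater than $\delta$. For a real $f\in\mathcal W_p$, take $\Phi$, $m$, $T$ and $A$ as above. By (1), $A\le C(1+\|f\|_{\mathcal W_p})$.

Let $Q$ be a complex polynomial of degree at most $L$ that contains only admissible powers. Denote its odd and even parts by $Q_o$ and $Q_e$. By (4),

$$
Q(f)=\mathcal P[Q_o'(T)\Phi]+\mathcal P[i\mathcal H\,Q_e'(T)\Phi].
$$

The profiles $Q_o'(T)\Phi$ and $Q_e'(T)\Phi$ are supported in $B_L$. By (10), the second has vanishing moments through order $k-2$.

Since $m$ is odd, $Q_o'(m)$ and $Q_e'(m)$ are the even and odd parts of the symbol $Q'(m)$. Their multiplier norms are therefore at most that of $Q'(m)$. Lemmas 8 and 9 give

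$$
\|Q(f)\|_{\mathcal W_p}\le CL^{2+\delta}A\,\|Q'(m)\|_{M_p}. \tag{11}
$$

We have $\|m\|_{M_p}\le CA$ by (3) and (6). So for admissible $j$,

$$
\|f^j\|_{\mathcal W_p}\le j^{3+\delta}(CA)^j.
$$

Now consider

$$
E(y)=\sum_{j\text{ admissible}}\frac{(iy)^j}{j!}
=e^{iy}-\sum_{\substack{0\le j\le\delta\\ j\text{ even}}}\frac{(iy)^j}{j!}.
$$

Let $Q$ be its Taylor polynomial of order $L=\lceil C_1A\rceil$, where $C_1\ge k$ is a large constant. Since $j!\ge(j/e)^j$, summing the terms with $j>L$ gives

$$
\|E(f)-Q(f)\|_{\mathcal W_p}\le C,\qquad\|E'(m)-Q'(m)\|_{M_p}\le C.
$$

Lemma 10 gives $\|E'(m)\|_{M_p}\le C(A^J+A^k)$. Combining these bounds with (11), we obtain

$$
\|E(f)\|_{\mathcal W_p}\le C(1+\|f\|_{\mathcal W_p})^{J'} \tag{12}
$$

for some $J'=J'(d,p)$.

Let $\varphi$ satisfy (5), and let $\mathbf f=(f_1,\dots,f_n)$ have real components in $\mathcal W_p$. The range of $\mathbf f$ is bounded. After changing $\varphi$ outside a large ball, we may assume that it is smooth and periodic. Then $\varphi(y)=\sum_w\varphi_we^{iw\cdot y}$, where $w$ runs over a lattice and the coefficients decay faster than any power.

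Condition (5) says that $\sum_w\varphi_w(w\cdot y)^j=0$ for every even $j\le\delta$. Hence

$$
\varphi(\mathbf f)=\sum_w\varphi_w\,E(w\cdot\mathbf f).
$$

By (12), this series converges absolutely in $\mathcal W_p$.

**Necessity in part 1.** Suppose that $\varphi$ operates but violates (5). Restricting it to a suitable line through the origin, we may assume that $n=1$.

Let $Q\ne0$ be the sum of the Taylor terms of $\varphi$ of even degree at most $\delta$. We have just shown that $\varphi-Q$ operates, so $Q$ operates too. In particular, $Q(0)=0$. Let $q_ky^k$ be the lowest term of $Q$. Then $k$ is even and $2\le k\le\delta<d$.

If $\Phi$ is a nonzero, nonnegative, smooth radial profile, then $\mathcal P\Phi$ is a positive multiple of $\langle x\rangle^{-1}$. Indeed, $\{(a,a\cdot x)\}$ is a hyperplane through the origin, with area element proportional to $\langle x\rangle\,\mathrm da$. Thus $\langle x\rangle^{-1}\in\mathcal W_p$, and so $u=Q(\langle x\rangle^{-1})\in\mathcal W_p$.

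Let $G$ be a standard Gaussian vector in $\mathbb R^d$. Since $k<d$, dominated convergence gives

$$
\lim_{\varepsilon\downarrow0}\varepsilon^{-k}\,\mathbb E\,u(G/\varepsilon)=q_k\,\mathbb E|G|^{-k}\ne0. \tag{13}
$$

We compute the same expectation in a second way. Take $g$ from Lemma 7 for the function $u$, and put $\bar g(s)=\int g(\alpha,s)\,\mathrm d\alpha$. Each $\alpha\cdot G$ is a standard Gaussian variable, so

$$
\mathbb E\,u(G/\varepsilon)=\frac\varepsilon{\sqrt{2\pi}}\int\bar g(s)\,e^{-\varepsilon^2s^2/2}\,\mathrm ds.
$$

The function $\bar g$ is bounded. By (8) and $k\le\delta$, we have $|s|^k\bar g\in L_p(\mathrm ds/|s|)$. By Hölder's inequality, the moments of $\bar g$ through order $k-2$ converge absolutely.

Replace $e^{-y^2/2}$ by its Taylor polynomial of degree $k-2$. The error is at most $C\min\{|y|^k,|y|^{k-2}\}$. Thus $\mathbb E\,u(G/\varepsilon)$ differs from an odd polynomial in $\varepsilon$ by at most

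$$
C\varepsilon^k\int|s|^k|\bar g(s)|\,\min\{|\varepsilon s|,|\varepsilon s|^{-1}\}\,\frac{\mathrm ds}{|s|}.
$$

As $\varepsilon\downarrow0$, the minimum stays bounded in $L_{p'}(\mathrm ds/|s|)$ and tends to zero locally uniformly. It therefore tends to zero weakly, and the error is $o(\varepsilon^k)$. An odd polynomial cannot be asymptotic at zero to a nonzero multiple of an even power. This contradicts (13).

**Part 2.** Linear functions clearly operate. A smooth function that is linear on every line through the origin is linear, so for the converse we may take $n=1$. Suppose that $\varphi$ operates on $\mathcal W_1$. Then $\varphi(0)=0$.

For $M\in\mathbb N$, let $\mathcal B_M$ be the set of functions $\int\sigma(a\cdot x+b)\,\mathrm d\mu$, where $\mu$ is a signed measure on $\mathbb S^d$ of total variation at most $M$. By weak-* compactness, $\mathcal B_M$ is closed under pointwise limits of sequences. Hence the sets

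$$
\mathcal E_M=\{f\in\mathcal W_1:\varphi\circ f\in\mathcal B_M\}
$$

are closed, and they cover $\mathcal W_1$. By Baire's theorem, the union of their interiors is dense.

Let $f$ be an interior point of some $\mathcal E_M$. Differentiating $(\star)$ under the integral shows that $f\in C^1$. Fix a hyperplane $\Pi=\{\omega\cdot x=s_0\}$ with $|\omega|=1$, and put

$$
\Lambda(t)=\sigma(t)-2\sigma(t-1)+\sigma(t-2).
$$

The function $\Lambda(\omega\cdot x-s_0)$ is the pointwise limit of a bounded sequence in $\mathcal W_1$. To see this, apply Lemma 8 to the profiles $\rho_j(a-\omega)\Lambda_j(t-s_0)$, where $\rho_j$ is a compactly supported approximate identity and $\Lambda_j$ are mollifications of $\Lambda$. So for small $\varepsilon>0$, the function

$$
u(x)=\varphi\big(f(x)+\varepsilon\Lambda(\omega\cdot x-s_0)\big)
$$

belongs to $\mathcal B_M$. Let $\mu$ represent it. For $x\in\Pi$,

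$$
\varepsilon\varphi'(f(x))=\lim_{r\downarrow0}\frac{u(x+r\omega)+u(x-r\omega)-2u(x)}r
=\int_{\{a\cdot x+b=0\}}|a\cdot\omega|\,\mathrm d\mu(a,b).
$$

Unless $(a,b)=\pm(\omega,-s_0)/\langle s_0\rangle$, the equation $a\cdot x+b=0$ holds only on a null subset of $\Pi$. By Fubini's theorem, the last integral is therefore constant for almost every $x\in\Pi$.

By continuity, $\varphi'\circ f$ is constant on $\Pi$. Since $d\ge2$, the hyperplane is unbounded, so the constant is $\varphi'(0)$. Taking $\Pi$ through the origin gives $\varphi'(f(0))=\varphi'(0)$. As $f$ ranges over a dense subset of $\mathcal W_1$, the values $f(0)$ are dense in $\mathbb R$. Hence $\varphi$ is linear. ∎

## Appendix C. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The qualitative statements follow from Theorem 2, applied to $y_1y_2$ and $y_1y_2y_3$.

For the estimate, let $0<\delta<2$ and take $\Phi$ from Theorem 1. By (10), Lemma 9 applies to $V=T\Phi$ with $k=R=2$. Together with (4), (3), (6) and (1), it gives

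$$
\|f^2\|_{\mathcal W_p}\le C\Big(pp'+\frac1{2-\delta}\Big)pp'\,\|\partial_t^2\Phi\|_p^2
\le\frac{C(pp')^2}{\delta^2(2-\delta)}\|f\|_{\mathcal W_p}^2,
$$

with absolute constants. Now normalize $f$ and $g$ to have norm one, and use $4fg=(f+g)^2-(f-g)^2$. ∎

*Proof of Theorem 4.* We first show that every element of $\mathcal F_p(\Omega)$ extends to an element of $\mathcal W_p$. Given $c\in L_p(\mathbb S^d)$, let $\tilde c(\theta)=\kappa^{-1}(d+2)\,c(\theta/|\theta|)$ on $B_1$, and let $\tilde c=0$ elsewhere. Then

$$
\mathcal Nc(x)=\int\Psi(a,a\cdot x)\,\mathrm da,\qquad\Psi(a,t)=\int\tilde c(a,b)\,\sigma(t+b)\,\mathrm db.
$$

Choose $\chi\in C_c^\infty(\mathbb R)$ equal to one for $|t|\le\max_{x\in\Omega}|x|$. Then $\chi(t)\Psi(a,t)$ is a profile, and $\mathcal P[\chi\Psi]=\mathcal Nc$ on $\Omega$.

Linear weights produce all affine functions. In particular, some $f_0\in\mathcal W_p$ equals one on $\Omega$. For any smooth $\varphi$, the function $(y_0,y)\mapsto y_0\varphi(y_0y)$ is smooth and odd, so it satisfies (5). If $\mathbf f$ has components in $\mathcal W_p$, then $f_0\varphi(f_0\mathbf f)\in\mathcal W_p$ by Theorem 2. This function equals $\varphi(\mathbf f)$ on $\Omega$, so $\varphi$ operates on $\mathcal F_p(\Omega)$.

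Applying this to the coordinate functions shows that $\mathcal F_p(\Omega)$ contains all smooth functions. The last assertion follows by multiplying the local representations by a finite smooth partition of unity and summing. ∎

## Appendix D. Proof of Theorem 5

For an invertible matrix $U$, the function $\mathcal P\Phi(Ux+x_0)$ has the profile

$$
|\det U|^{-1}\,\Phi\big(U^{-\top}a,\ t+U^{-\top}a\cdot x_0\big).
$$

So invertible affine maps preserve $\mathcal W_p$. For the other direction, we compare the norms of waves with flat and curved fronts.

**A norm estimate.** Let $f$ be smooth and supported in $|x|\le R$. Write

$$
\mathcal Rf(\alpha,s)=\int_{\alpha\cdot x=s}f,\qquad
v=\partial_s^{d+1}\mathcal Rf=\mathcal R[(\alpha\cdot\nabla)^{d+1}f].
$$

By Radon inversion (Petrosyan et al., 2019, Theorem 1), the function $h$ associated with the even weight of $f$ is a nonzero constant multiple of $v$ for odd $d$, and of $\mathcal Hv$ for even $d$.

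For $|s|\ge2R$, moving the derivatives onto the Hilbert kernel gives $|h|\le C\|f\|_1|s|^{-d-2}$. The operator $\mathcal H$ is bounded and invertible on $L_p$. Hence (7) and Lemma 7 give

$$
C^{-1}\|v\|_p\le\|f\|_{\mathcal W_p}\le C(\|v\|_p+\|f\|_1), \tag{14}
$$

with $C=C(d,p,R)$.

Now take $f_N=\psi e^{iN\phi}$ with $N\to\infty$. Here $0\ne\psi\in C_c^\infty(\mathbb R^d)$, and $\phi$ is smooth and real, with $\nabla\phi\ne0$. Let $v_N$ correspond to $f_N$, and put

$$
\beta(q)=d+1-\frac{d-1}q.
$$

By the Fourier slice theorem and Plancherel's theorem, $\|v_N\|_2$ is a constant multiple of $\|f_N\|_{\dot H^{(d+3)/2}}$. We have $\|f_N\|_2\asymp1$, $\|\nabla f_N\|_2\asymp N$, and $\|f_N\|_{H^j}=O(N^j)$ for integers $j\ge0$. Interpolation therefore gives $\|v_N\|_2\asymp N^{\beta(2)}$. By Hölder's inequality,

$$
\|v_N\|_q\,\|v_N\|_{q'}\ge\|v_N\|_2^2\asymp N^{\beta(q)+\beta(q')}. \tag{15}
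$$

Also, $v_N=N^{d+1}\mathcal R[\psi_{N,\alpha}e^{iN\phi}]$. The amplitudes $\psi_{N,\alpha}$ are supported in $\operatorname{supp}\psi$, and each of their derivatives is bounded uniformly in $N$ and $\alpha$.

**Flat fronts.** Let $\phi(x)=\omega\cdot x$ with $|\omega|=1$. Integration by parts within each hyperplane gives

$$
|v_N(\alpha,s)|\le CN^{d+1}\big(1+N|\omega-(\omega\cdot\alpha)\alpha|\big)^{-d}.
$$

Since $v_N$ vanishes for $|s|>R$, it follows that $\|v_N\|_q\le CN^{\beta(q)}$ for $1\le q\le\infty$. By (14) and (15),

$$
\|f_N\|_{\mathcal W_p}\asymp N^{\beta(p)}. \tag{16}
$$

**Curved fronts.** Suppose that at every point of $\operatorname{supp}\psi$, the Hessian of $\phi$ has a nonzero restriction to $(\nabla\phi)^\perp$. Then for every such point $x$ and every $\alpha\in\mathbb S^{d-1}$, some unit vector $e\perp\alpha$ satisfies

$$
|\partial_e\phi(x)|+|\partial_e^2\phi(x)|\ge c_0.
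$$

By compactness, $c_0>0$ can be chosen independently of $x$ and $\alpha$.

Take a fixed partition of unity by functions supported in sufficiently small balls. For each ball and each $\alpha$, there is then a unit vector $e\perp\alpha$ for which one of these two derivatives has modulus at least $c_0/4$ throughout the ball. Integrate first along lines parallel to $e$. Integration by parts or van der Corput's lemma gives

$$
\|v_N\|_\infty\le CN^{\beta(\infty)-1/2}.
$$

Interpolating with the $L_2$ estimate, we obtain $\|v_N\|_q=o(N^{\beta(q)})$ for $q>2$. By (14) and (15),

$$
N^{-\beta(p)}\|f_N\|_{\mathcal W_p}\longrightarrow
\begin{cases}\infty&\text{if }p<2,\\ 0&\text{if }p>2.\end{cases} \tag{17}
$$

**Conclusion.** The elements of $\mathcal W_p$ supported in a fixed compact set form a closed subspace. By the closed graph theorem, $f\mapsto f\circ\Theta$ is bounded on each such subspace.

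Suppose that $p<2$. Composition with $\Theta$ sends a wave with phase $\omega\cdot x$ to a wave with phase $\omega\cdot\Theta$. If a level set of $\omega\cdot\Theta$ had nonzero second fundamental form at some point, we could place the amplitude of the composed wave near that point. Then (16) and (17) would contradict boundedness.

Suppose that $p>2$. Composition with $\Theta$ sends a wave with phase $\omega\cdot\Theta^{-1}$ to a wave with phase $\omega\cdot x$. The same estimates show that the level sets of $\omega\cdot\Theta^{-1}$ have zero second fundamental form.

In either case, these level sets are closed connected hypersurfaces, so they are hyperplanes. Thus one of $\Theta$ and $\Theta^{-1}$ maps every hyperplane onto a hyperplane. Taking intersections, it maps every line onto a line. Since $d\ge2$, the fundamental theorem of affine geometry shows that $\Theta$ is affine. ∎
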